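# The equivalent latency of mixed TCP flows under RED: a cotangent law for large windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** The connections crossing a congested router have different round-trip times (RTTs), while the usual tuning rules for RED (Random Early Detection) contain only one. It is customary to insert the harmonic mean, on the grounds that fast connections stabilize the queue for everybody.

We test this rule in a multi-class version of Reynier's mean field model, which has a maximal window and a delay line for acknowledgements. Stability is understood spectrally, for the equations linearized at a non-empty queue, and all users have the same maximal window. For large mean windows and finitely many RTTs $R_j$ with bandwidth shares $\theta_j$, the equivalent latency for RED without averaging is the root $R_{eq}>R_{max}/4$ of
$$\sum_j\theta_j\cot\frac{\pi R_j}{4R_{eq}}=1 .$$
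The equilibrium is unstable above the corresponding slope. It is stable below it under an arithmetic condition, which holds for commensurable RTTs and for almost all others. Hence no proportion of fast connections can hide a slow class. A similar criterion holds for averaged RED and for PI.

When a small slow population has its RTTs spread uniformly over a narrow interval, we find the critical ratio of share to spread in the large-window limit.

**Key-words:** TCP, AQM, RED, mean field, ACK clocking, heterogeneous delays

## 1 Introduction

### 1.1 The mixed latency issue

RED [4] drops packets with a probability that increases with the queue. Sources react one RTT later, so the slope of this probability must be small compared with the inverse of the RTT. An operator who wants to apply such a rule must first decide which RTT to use.

### 1.2 Previous works and motivation

Reynier [12] added two features to the mean field model of [1, 10]: a maximal window, and a delay line that replaces the formula "rate = window / RTT". His analysis concerns a single latency. For mixed latencies, his section 5.4 and his conclusion make two assertions without proof. The first is that the equivalent latency is the harmonic mean. The second is that enough fast connections bring RED to a steady state, because the slow ones then behave like constant bit rate traffic.

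The delay line gives a reason to doubt this. A rate pattern created by the router returns one RTT later, and again after every further RTT. A slow class therefore has resonant frequencies, which constant bit rate traffic does not have. We ask what the equivalent latency of this model really is.

### 1.3 Outline

Section 2 gives the model with several classes. Section 3 studies how the stationary window distribution responds to a change of the loss rate. Section 4 proves the stability criteria, and section 5 applies them to the router considered in [12].

### 1.4 New results

All results concern exponential solutions of the linearized equations, with a non-empty queue and a common maximal window. We use no moment closure and no expansion of the delays.

Theorem 1 gives the stability boundary for any finite mix of latencies when the mean window is large. It holds whatever the proportion of users at the maximal window, and it covers RED, averaged RED and PI. Its stable side needs the arithmetic condition (H2). Without (H2), we prove that growth rates on that side are at most of the order of the inverse square of the mean window.

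Corollary 1 deduces the equivalent latency for RED without averaging. In this large-window regime, the harmonic mean is a safe substitute if the largest RTT is at most $3.6$ times that mean. It is unsafe if this ratio is $4$ or more, however small the slowest class may be.

Theorem 2 shows, for large windows and small uniform spread, how much spreading of the slow RTTs removes the instability. Proposition 2 gives a counterexample to the two assertions above with a maximal window of 64 packets.

## 2 Model and equations

### 2.1 Evolution of window sizes

There are finitely many classes. Class $j$ contains a fraction $\nu_j>0$ of the users and has propagation delay $T_j$. Its windows have a distribution $D_j(t)$ on $[0,W]$, where $W$ is the maximal window. At loss probability $k$, with time counted in RTTs, one window is a Markov process with generator
$$\mathcal L_kV(w)=V'(w)\mathbf 1_{w<W}+kw\,\big(V(w/2)-V(w)\big),\qquad V\in C^1[0,W].$$
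Let $K(t)$ be the loss probability at the router, $R_j(t)$ the RTT, and $A_j(t)$ the rate of advance of the windows. Then
$$\frac{d}{dt}\langle D_j(t),V\rangle=A_j(t)\,\big\langle D_j(t),\mathcal L_{K(t-R_j(t))}V\big\rangle .\tag{1}$$
This is the weak form of the two window equations of [12].

### 2.2 Delay in the system

Let $Q(t)>0$ be the FIFO queue measured in seconds, and $C$ the capacity per user. Let $B_j(t)$ be the incoming rate per user of class $j$, and $F_j(t)=\langle D_j(t),w\rangle$ the mean window. The equations are
$$R_j(t)=T_j+Q(t-R_j(t)),\qquad F_j(t)=\int_{t-R_j(t)}^tB_j(u)\,du,\tag{2}$$
$$C\dot Q=(1-K)\sum_j\nu_jB_j-C,\qquad A_j(t)=(1-\dot R_j(t))\,\frac{B_j(t-R_j(t))}{F_j(t-R_j(t))}.\tag{3}$$
With one class, $(1-\dot R)B(t-R)=C/(1-K(t-R))$. So $A$ is the advance factor of [12], and differentiating the integral in (2) gives the balance of packets in flight used there. The integral form is the ACK-clocking equation of [7, 14, 2].

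### 2.3 Generation of losses

Near an equilibrium, the router maps variations of $Q$ to variations of $K$ with a transfer function $\epsilon h(s)$, where $\epsilon>0$. For RED without averaging, $h=1$ and $\epsilon$ is the slope of the drop function. For averaged RED, $h=\lambda/(s+\lambda)$. For the PI controller [6], $h=1+\lambda/s$.

## 3 Fixed point

### 3.1 Equilibrium values

At an equilibrium, $K=k\in(0,1)$ and all classes have the stationary distribution $D=p(w)\,dw+M\delta_W$ of $\mathcal L_k$. This distribution exists, is unique, and has $p>0$ on $(0,W)$ [12, section 3]. Let $F$ and $F_2$ be its first two moments. Then $B_j=F/R_j$ and $A_j=1/R_j$. The harmonic mean of the RTTs and the bandwidth shares are
$$R_h=\Big(\sum_j\frac{\nu_j}{R_j}\Big)^{-1},\qquad \theta_j=\frac{\nu_jR_h}{R_j},$$
so that $\sum\theta_j=1$ and $\sum\theta_jR_j=R_h$. We call the family $(R_j,\theta_j)$ a *mix*, and we write $R_{max}=\max R_j$.

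Stationarity means that
$$\int_0^WV'p\,dw=k\int w\,\big(V(w)-V(w/2)\big)\,D(dw).\tag{4}$$
By Fubini's theorem this is the same as
$$p(x)=k\int_{[x,2x]}w\,D(dw),\tag{5}$$
which we use to define $p$ for all $x>0$. If $x\le w\le2x$, then $[w,2w]\subset[x,2x]\cup[2x,4x]$. Hence
$$p(w)\le p(x)+p(2x)\qquad(x\le w\le 2x).\tag{6}$$

Taking $V=w$ in (4) gives $kF_2=2(1-M)$. The natural scale of the windows is $\ell=\min(W,k^{-1/2})$. Since $F_2\ge MW^2$, we have $1\le F_2(W^{-2}+k/2)$. Therefore
$$\tfrac23\ell^2\le F_2\le2\ell^2,\qquad F\le\sqrt{F_2}\le\sqrt2\,\ell.\tag{7}$$

### 3.2 An energy inequality

Let $\mathcal V$ be the space of complex functions $v\in C^1[0,W]$ with $v(W)=0$. For a continuous function $v$ put
$$b(w)=v(w/2),\qquad m(w)=2\int_{1/2}^1v(tw)\,dt,\qquad \mathcal Jv=kw\Big(\frac b2-v-\frac m2\Big),$$
and for $v\in\mathcal V$ put $\mathcal Av=v'+\mathcal Jv$. If $V'=v\in\mathcal V$, then $\mathcal L_kV$ is $C^1$ on $[0,W]$ and
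$$(\mathcal L_kV)'=\mathcal Av.\tag{8}$$
We use the scalar product $(f_1,f_2)=k\int_0^Wf_1\overline{f_2}\,wp\,dw$ and its norm $\|\cdot\|$. Define
$$\mathcal E(v)=-\operatorname{Re}\int_0^W\bar v\,(\mathcal Av)\,p\,dw,\qquad N_0(v)^2=\|v\|^2+\|b\|^2+\|m\|^2+kWM|v(W/2)|^2 .$$

**Lemma 1.** *There is an absolute constant $c>0$ such that $\mathcal E(v)\ge cN_0(v)^2$ for all $k,W>0$ and all $v\in\mathcal V$.*

*Proof.* Let $G(w)=\int_{w/2}^wv=wm/2$, so that $G'=v-b/2$. Put $X=\|G'\|$ and $Y=\|b\|$. Identity (4) with $V=|v|^2$ gives
$$2\operatorname{Re}\int\bar vv'p=\|v\|^2-\|b\|^2-kWM|v(W/2)|^2 .$$
Consequently
$$\begin{aligned}2\mathcal E(v)-kWM|v(W/2)|^2&=\|v\|^2+\|b\|^2-\operatorname{Re}(v,b)+\operatorname{Re}(v,m)\\&=X^2+\tfrac34Y^2+\operatorname{Re}(G',m)+\tfrac12\operatorname{Re}(b,m).\end{aligned}\tag{9}$$

We bound the last two terms. Since $G(w/2)=\frac12\int_{w/2}^wb$, the Cauchy–Schwarz inequality gives
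$$|G(w/2)|^2\le\frac{\ln2}4\int_{w/2}^wx|b(x)|^2dx .$$
Using (4) with $V=|G|^2$, and then (5), we get
$$\operatorname{Re}(G',m)=k\int(|G|^2)'p\ \ge\ -k^2\int w|G(w/2)|^2D(dw)\ \ge\ -\frac{\ln2}{4}Y^2 .$$

Next, for $1/2\le t\le1$, inequality (6) gives
$$\|v(t\,\cdot)\|^2=\frac k{t^2}\int x|v(x)|^2p(x/t)\,dx\le\frac1{t^2}\Big(\|v\|^2+\frac{Y^2}4\Big).$$
By Minkowski's inequality and $\|v\|\le X+Y/2$,
$$\|m\|\le2\ln2\,\sqrt{X^2+XY+Y^2/2}.\tag{10}$$
Hence $\frac12|(b,m)|\le\frac{\ln2}2\big(X^2+XY+\frac32Y^2\big)$.

As $\ln 2<0.7$, expression (9) is at least
$$X^2+\tfrac34Y^2-0.35\,(X^2+XY+2Y^2)=\tfrac1{20}\,(13X^2-7XY+Y^2).$$
This form is positive definite because $49<52$. Finally $X^2+Y^2$ controls $\|v\|^2$ and, by (10), $\|m\|^2$. $\square$

### 3.3 Response of the mean window

Let $\Pi=\{\operatorname{Re}z\ge0\}$. The function $\gamma$ below will turn out to be the normalized transfer function from the loss probability to the mean window.

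**Lemma 2.** *For $z\in\Pi$ and $f\in C[0,W]$, the equation $(z-\mathcal A)v=f$ has a unique solution in $\mathcal V$. Let $v_z$ be the solution for $f=1$, and put*
$$\gamma(z)=\frac1{1-M}\int_0^Wv_z\,p\,dw,\qquad\Gamma(z)=z\gamma(z).$$
*These functions are holomorphic near $\Pi$ and have the following properties on $\Pi$.*

1. *With an absolute constant $c_1$, we have $|\gamma(z)|\le c_1\ell$ and $|\Gamma(z)-1|\le c_1/(\ell|z|)$. In particular $|\Gamma|\le1+c_1$.*
2. *For fixed $W$ and $k\to0$, $\gamma$ converges uniformly to $\gamma_0(z)=\int_0^{W/2}(1-2t/W)e^{-zt}dt$.*
3. *For each mix there is $c_2>0$, independent of $k$ and $W$, such that*
$$\Big|\sum_j\theta_j\gamma(sR_j)\Big|\ge\frac{c_2\,\ell}{1+\ell|s|}.$$

*Proof.* Let $S_zf(w)=\int_w^We^{-z(u-w)}f(u)\,du$. The equation is equivalent to $(I-S_z\mathcal J)v=S_zf$. The operator $S_z\mathcal J$ is compact on $C[0,W]$ and entire in $z$. Every solution satisfies
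$$\operatorname{Re}z\int|v|^2p+\mathcal E(v)=\operatorname{Re}\int\bar vfp.\tag{11}$$
So Lemma 1 gives uniqueness on $\Pi$. The Fredholm alternative gives existence, and the inverse is holomorphic on the open set where it exists.

Integrate $zv_z-1=\mathcal Av_z$ against $p$ and use (4). With $b$ and $m$ built from $v_z$,
$$(1-M)(\Gamma(z)-1)=-kWM\,v_z(W/2)-\tfrac12(b+m,1).$$
Since $\|1\|^2+kWM=kF$, it follows that
$$|\Gamma(z)-1|\le\frac{2\sqrt{kF}}{kF_2}\,N_0(v_z).\qquad\text{Also}\quad N_0(v)\le\sqrt{3kF}\,\|v\|_\infty\ \text{ for every }v.\tag{12}$$

The substitution $w=\ell x$ replaces $(k,W)$ by $(k\ell^2,W/\ell)$, and the new function $\tilde\gamma$ satisfies $\gamma(z)=\ell\tilde\gamma(\ell z)$. We may therefore assume $\ell=1$. Then $k\le1\le W$, and $W=1$ if $k<1$.

*The case $k\le1/4$.* Here $S_z\mathcal J$ has norm at most $2k\le1/2$ on $C[0,1]$. Hence
$$\|v_z\|_\infty\le2\min(1,2/|z|),\qquad\|v_z-S_z1\|_\infty\le4k .$$
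The first bound, with (7) and (12), proves property 1. When $k\to0$ we have $M\to1$, so by (5) the density $p/(1-M)$ converges boundedly, almost everywhere, to $2\cdot\mathbf 1_{(1/2,1)}$. The second bound then proves property 2.

*The case $k\ge k_0$, for any fixed $k_0>0$.* If $x<1/2$, then (5) and (6) give $p(x)\le\frac32x^2(p(x)+p(2x))$. Thus $p(x)\le2x(p(x)+p(2x))$ for all $x$, the case $x\ge1/2$ being trivial. It follows that $\int|v|^2p\le\frac2k N_0(v)^2$.

Put $N(v)^2=N_0(v)^2+\int|v|^2p$. By Lemma 1 there is $\delta=\delta(k_0)>0$ with $\mathcal E(v)\ge2\delta N(v)^2$. By (11), the equation is then uniquely solvable for $\operatorname{Re}z\ge-\delta$, and
$$\delta N(v)^2\le\operatorname{Re}\int\bar vfp,\qquad N(v)\le\delta^{-1}\|f\|_{L^2(p)} .$$
Taking $f=1$ gives
$$\operatorname{Re}\gamma>0\quad\text{and}\quad|\gamma|\le1/\delta\qquad\text{for }\operatorname{Re}z\ge-\delta.\tag{13}$$
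For $z\in\Pi$ we have $\|S_z1\|_\infty\le2/|z|$. Moreover $(z-\mathcal A)(v_z-S_z1)=\mathcal JS_z1$, and this function is bounded by $4w/|z|$. Hence
$$N_0(v_z)\le\frac{4\sqrt{F_2}/\delta+2\sqrt{3F}}{|z|}.$$
With $k_0=1/4$, (7) and (12) complete the proof of property 1.

*Property 3.* By property 1, the sum equals $s^{-1}\sum\theta_j/R_j+O(|s|^{-2})$ uniformly in $k$ and $W$. This settles large $|s|$. If the bound failed for bounded $s$, the sum would tend to $0$ along a sequence $(k_n,W_n,s_n)$ with $k_n\to k_*$ and $s_n\to s\in\Pi$.

Suppose $k_*>0$. By (13) and Montel's theorem, a subsequence of the functions $\gamma$ converges locally uniformly on a half-plane $\operatorname{Re}z>-\delta$. The limit has nonnegative real part, and it is not constant by property 1. Its real part is thus positive everywhere, a contradiction.

Suppose $k_*=0$. Then $\sum\theta_j\gamma_0(sR_j)=0$ by property 2. But $\gamma_0(0)>0$, and $z\gamma_0(z)=1-2\int_0^{1/2}e^{-zt}dt$ has positive real part on $\Pi\setminus\{0\}$. So $s\ne0$ and $s\sum\theta_j\gamma_0(sR_j)$ has positive real part, again a contradiction. $\square$

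## 4 Stability analysis

### 4.1 Stability equations

Define
$$g=\frac{\epsilon F_2}{2F},\qquad P(s)=\frac{s}{g\,h(s)},\qquad\beta=\frac{2F}{(1-k)F_2},\qquad u_j(s)=\frac1{e^{sR_j}-1}.$$
We make the following assumption on the router.

**(H1)** The function $h$ is real rational, bounded at infinity and positive on $(0,\infty)$. It has no zero in $\Pi$ and no pole in $\Pi\setminus\{0\}$. The modulus $|P(i\omega)|$ equals $1$ at exactly one $\omega_c>0$, and its derivative there is nonzero. The phase margin $\varphi=\pi-\arg P(i\omega_c)$ lies in $(0,\pi)$.

Here $\arg P$ is continuous on $\Pi\setminus\{0\}$ and vanishes on $(0,\infty)$. Under (H1), $P$ is holomorphic near $\Pi$, $P(0)=0$, and $|P(s)|\ge c|s|$ for large $|s|$. The three controllers of section 2.3 satisfy (H1):

| controller | $\omega_c$ | $\varphi$ |
|---|---|---|
| RED | $\omega_c=g$ | $\pi/2$ |
| averaged RED | $\omega_c^2(\omega_c^2+\lambda^2)=g^2\lambda^2$ | $\arctan(\lambda/\omega_c)$ |
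| PI | $\omega_c^4=g^2(\omega_c^2+\lambda^2)$ | $\arctan(\omega_c/\lambda)$ |

A *mode* of exponent $s$ is a nonzero solution of the linearization of (1)–(3) of the form
$$\Delta Q=qe^{st},\quad\Delta K=\frac{2F}{F_2}\,ye^{st},\quad\Delta B_j=B_jx_je^{st},\quad\Delta D_j=d_je^{st},$$
where the $d_j$ are finite complex measures of total mass zero. The router imposes $q=y/(gh(s))$. The points of $\mathcal R=\bigcup_j(2\pi i/R_j)\mathbb Z$ will be called *resonances*.

**Proposition 1.** *A mode with $s\in\Pi$ satisfies*
$$x_j\,\frac{e^{sR_j}-1}{s}=-q-R_j\gamma(sR_j)\,y,\qquad sq+\beta y=\sum_j\theta_jx_j.\tag{14}$$
*If moreover $y\neq0$ and $s\notin\mathcal R\setminus\{0\}$, then $s$ is a zero of*
$$\chi(s)=P(s)+\beta+\sum_j\theta_j\big(P(s)+\Gamma(sR_j)\big)u_j(s).\tag{15}$$
*Both formulas are extended by continuity at $s=0$. Conversely, every zero of $\chi$ with $\operatorname{Re}s>0$ is the exponent of a mode with $y\ne0$.*

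*Proof.* Put $z=sR_j$ and $\kappa=(2F/F_2)ye^{-z}$. In (1), the variation of $A_j$ multiplies a term that vanishes at equilibrium. So the linearization of (1) is
$$\langle d_j,zV-\mathcal L_kV\rangle=\kappa\,\big\langle D,w(V(w/2)-V(w))\big\rangle=-\frac\kappa k\int V'p.\tag{16}$$
Choose $V'=v_z$. By (8), $zV-\mathcal L_kV$ equals $w$ plus a constant. Therefore
$$\langle d_j,w\rangle=-\kappa\frac{F_2}2\gamma(z)=-F\gamma(z)e^{-z}y .$$
On the other hand, (2) gives $\langle d_j,w\rangle=B_jx_j(1-e^{-z})/s+B_je^{-z}q$. Comparing the two expressions yields the first equation of (14). The second is the linearization of the queue equation in (3). Eliminating $x_j$ and $q$ gives (15).

For the converse, take $y=1$ and define $x_j$ by (14). It remains to solve (16). Its right side is $\langle\rho,V\rangle$ for a finite measure $\rho$ of mass zero. Let $\rho_t$ be the image of $\rho$ under the transition kernel of $\mathcal L_k$ at time $t$. By Dynkin's formula, $d_j=\int_0^\infty e^{-zt}\rho_t\,dt$ is a solution. $\square$

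Consider a mode with $s\in\Pi$ and $y=0$. It has $q=0$. It also has $d_j=0$, by (16), (8) and Lemma 2 with arbitrary $f$. By (14), it is a periodic exchange of bandwidth between classes that share a resonance. Such modes are known from ACK-clocking models [7, 14]. They do not grow, and neither the queue nor the windows see them.

We therefore call the equilibrium **stable** if no mode with $y\ne0$ has $\operatorname{Re}s\ge0$. We call it **unstable** if some mode has $\operatorname{Re}s>0$.

### 4.2 The large-window equation

When $\ell\to\infty$, $\beta$ tends to $0$ and $\Gamma(z)$ tends to $1$ for $z\neq0$. Replacing them by these limits in (15) gives
$$\chi_\infty=\frac{1+\Psi}{2}\,(P+E),\qquad\Psi(s)=\sum_j\theta_j\coth\frac{sR_j}2,\qquad E=\frac{\Psi-1}{\Psi+1}.\tag{17}$$
For one class, $E(s)=e^{-sR}$. In general,
$$\operatorname{Re}\Psi(s)=\sum_j\theta_j\big(e^{2R_j\operatorname{Re}s}-1\big)|u_j(s)|^2,\tag{18}$$
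and $\Psi$ has a simple pole at each resonance. So $E$ is holomorphic near $\Pi$ and equals $1$ on $\mathcal R$. Its modulus is less than $1$ for $\operatorname{Re}s>0$ and *equal to $1$ on the imaginary axis*.

A mix of latencies is thus an all-pass filter. It changes the phase of the feedback but attenuates no frequency, unlike the average $\sum\theta_je^{-sR_j}$.

Write $E(i\omega)=e^{-i\psi(\omega)}$, with $\psi$ continuous and $\psi(0)=0$. Then
$$\cot\frac{\psi(\omega)}2=\sum_j\theta_j\cot\frac{\omega R_j}2 .$$
The right side decreases from $+\infty$ to $-\infty$ between consecutive resonances. So $\psi$ is increasing and gains $2\pi$ on each such interval. In particular, $\psi(\omega_c)<\varphi$ is equivalent to
$$\omega_cR_{max}<2\pi\quad\text{and}\quad\sum_j\theta_j\cot\frac{\omega_cR_j}2>\cot\frac\varphi2,\tag{S}$$
and $\psi(\omega_c)>\varphi$ is equivalent to
$$\omega_cR_{max}\ge2\pi\quad\text{or}\quad\sum_j\theta_j\cot\frac{\omega_cR_j}2<\cot\frac\varphi2.\tag{U}$$

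**Lemma 3.** *Assume (H1). Under (S), $P+E$ has no zero in $\Pi$. Under (U), it has a zero with positive real part.*

*Proof.* All zeros in $\Pi$ lie in the bounded set $\{|P|\le1\}$. Put $\eta=\pi-\varphi+\psi(\omega_c)$, so that $(P/E)(i\omega_c)=e^{i\eta}$. The only possible imaginary zeros are $\pm i\omega_c$, and they occur exactly when $\psi(\omega_c)-\varphi\in2\pi\mathbb Z$.

Suppose first that they do not occur. Follow the upper half of the boundary of a large half-disc, from the positive real axis to the origin. Until $i\omega_c$ we have $|E|\le|P|$, so the argument of $P(1+E/P)$ varies by $\pi-\varphi+\operatorname{Arg}(1+e^{-i\eta})$. From $i\omega_c$ to $0$ we have $|P|\le|E|$, so the argument of $E(1+P/E)$ varies by $\psi(\omega_c)-\operatorname{Arg}(1+e^{i\eta})$. The total is
$$\eta-2\operatorname{Arg}(1+e^{i\eta})=2\pi n,\qquad n=\Big\lceil\frac{\psi(\omega_c)-\varphi}{2\pi}\Big\rceil .$$
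By symmetry, there are exactly $2n$ zeros with positive real part. We have $n=0$ under (S) and $n\ge1$ under (U).

It remains to treat $\psi(\omega_c)-\varphi=2\pi n$ with $n\ge1$. The zeros $\pm i\omega_c$ are simple, because $|P/E|=|P|$ has nonzero derivative along the axis there. For $t$ slightly larger than $1$, the count above gives $2n+2$ zeros of $P(s)+E(ts)$ with positive real part. As $t\downarrow1$, at most two of them tend to the imaginary axis. The others accumulate at zeros of $P+E$ with positive real part. $\square$

### 4.3 The stability condition

Stability does not pass automatically from $\chi_\infty$ to $\chi$. The convergence fails near $s=0$, where the slow dynamics of the window distribution takes place. It also fails near the resonances, which may come arbitrarily close to each other. Lemma 2 deals with the first difficulty. For the second we use the following condition.

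**(H2)** There is $c>0$ such that $|r-r'|\ge c/(1+|r|^2)$ for all distinct $r,r'\in\mathcal R$.

This holds when all ratios $R_i/R_j$ are rational. It also holds for Lebesgue almost every $(R_j)$. Indeed, by the Borel–Cantelli lemma, almost every real $\alpha$ satisfies $\inf_{n\ge1}n^2\operatorname{dist}(n\alpha,\mathbb Z)>0$.

**Theorem 1.** *Fix a mix, and fix $g$ and $h$ satisfying (H1). There are $F_0$ and $c>0$ such that the following holds for every equilibrium with these data and with mean window $F\ge F_0$, whatever $k$ and $W$ are.*

1. *Under (U), the equilibrium is unstable, and some mode has $\operatorname{Re}s\ge c$.*
2. *Under (S), every mode has $\operatorname{Re}s\le1/(cF^2)$.*
3. *Under (S) and (H2), the equilibrium is stable.*

*Proof.* Constants depend only on the mix, $g$ and $h$. By (7), $\ell\ge F/\sqrt2$ is large. Also $k\le\ell^{-2}$, so $\beta=O(1/\ell)$. Put $U(s)=\max_j|u_j(s)|$. By Lemma 2,
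$$|\chi(s)-\chi_\infty(s)|=O\Big(\frac1\ell+\frac{U(s)}{\ell|s|}\Big)\qquad(s\in\Pi\setminus\mathcal R).\tag{19}$$
Statement 1 follows from Lemma 3, Rouché's theorem and Proposition 1.

Now assume (S), and consider a mode with $s\in\Pi$ and $y=1$.

*Low frequencies.* Let $|s|\le\pi/R_{max}$. Then $Pu_j=O(1)$ and $u_j=1/(sR_j)+O(1)$. Since $\Gamma$ is bounded,
$$\chi(s)=\sum_j\theta_j\gamma(sR_j)+O(1).$$
By Lemma 2, the sum has modulus at least $c_2/(\ell^{-1}+|s|)$. So there is $s_0>0$ such that $\chi$ has no zero in $\Pi\cap\{|s|\le s_0\}$ when $\ell$ is large. Hence $|s|>s_0$.

*Resonances.* By Lemma 3 and the growth of $P$, we have $|P+E|\ge c'|s|$ on $\Pi$ for some $c'>0$. If $e^{sR_j}=1$, then (14) gives $P(s)+\Gamma(sR_j)=0$. But $E(s)=1$ and $\Gamma(sR_j)=1+O(1/\ell)$. This is impossible for large $\ell$, so $s\notin\mathcal R$.

*Other frequencies.* We now have $\chi(s)=0$, while $|\chi_\infty(s)|\ge\frac{c'}2|s||1+\Psi(s)|$. Since $|1+\Psi|\ge1$, the term $1/\ell$ in (19) can be absorbed, which leaves
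$$\ell\,|s|^2\,|1+\Psi(s)|=O(U(s)).\tag{20}$$
By (18), for some $c''>0$,
$$|1+\Psi|\ge1+c''U^2\operatorname{Re}s\ge2U\sqrt{c''\operatorname{Re}s}.$$
Together with (20), this gives $\operatorname{Re}s=O(\ell^{-2})$, which is statement 2.

Finally assume (H2). Let $r_j$ be a pole of $u_j$ closest to $s$. Then, uniformly on $\Pi$,
$$u_j(s)=\frac1{R_j(s-r_j)}+O(1).$$
Let $r$ be the closest to $s$ among the $r_j$. We have $|r|\le2|s|$, because $0$ is a pole of every $u_j$. If $r_j\ne r$, then $|s-r_j|\ge|r-r_j|/2$, so $u_j(s)=O(|s|^2)$ by (H2). As $\Psi=1+2\sum\theta_ju_j$, we obtain
$$1+\Psi(s)=\frac2{s-r}\sum_{j:\,r_j=r}\frac{\theta_j}{R_j}+O(|s|^2).$$
Therefore $|s-r|^{-1}=O(|1+\Psi|+|s|^2)$, and so $U=O(|s|^2|1+\Psi|)$. Then (20) gives $\ell=O(1)$. For large $\ell$ no such mode exists, which is statement 3. $\square$

For RED without averaging and a single latency $R$, condition (S) reads $gR<\pi/2$. This is the classical condition for an integrator with delay. We define the *equivalent latency* $R_{eq}$ of a mix as the single latency with the same threshold.

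**Corollary 1.** *For $h=1$, $R_{eq}$ is the unique number larger than $R_{max}/4$ such that*
$$\sum_j\theta_j\cot\frac{\pi R_j}{4R_{eq}}=1 .$$
*Condition (S) is $\epsilon R_{eq}F_2/F<\pi$, and (U) is the reverse strict inequality. Moreover:*

1. *$R_{max}/4<R_{eq}\le R_{max}$.*
2. *If a class with RTT $R$ and share $\vartheta$ is added to a mix of equivalent latency $R_{eq}^0$, then $R_{eq}\to\max(R^0_{eq},R/4)$ as $\vartheta\to0$.*
3. *If $R_{max}\le3.6\,R_h$, then $R_{eq}\le R_h$. If $R_{max}\ge4R_h$, then $R_{eq}>R_h$.*

*Proof.* On $(R_{max}/4,\infty)$, the function $\Sigma(x)=\sum\theta_j\cot(\pi R_j/4x)$ increases from $-\infty$ to $+\infty$. Substituting $x=\pi/(2g)$ in (S) and (U) gives the first assertions. Statement 1 follows from $\Sigma(R_{max})\ge1$.

For statement 2, we always have $R_{eq}>R/4$. On its domain, the new function $\Sigma$ converges pointwise to the old one, which crosses $1$ at $R_{eq}^0$. Monotonicity gives the limit.

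For statement 3, consider $\cot t-1+2(t-\pi/4)$. It decreases to $0$ on $(0,\pi/4]$, increases up to $3\pi/4$, and then decreases. At $t=0.9\pi$ it equals $1.3\pi-1-\cot(\pi/10)>0.006$. It is thus nonnegative on $(0,0.9\pi]$. If $R_{max}\le3.6R_h$, we average it over the points $t_j=\pi R_j/(4R_h)$ with weights $\theta_j$. Their mean is $\pi/4$, so $\Sigma(R_h)\ge1$. The last claim follows from statement 1. $\square$

### 4.4 Spread latencies

By statement 2, an arbitrarily small slow class can destabilize the router. This uses the fact that its members all have the same RTT. We now measure how close their RTTs have to be.

Start from a finite mix satisfying (S), with function $\Psi^0$. Add a population whose bandwidth is distributed uniformly over the RTTs in $[R(1-\sigma/2),R(1+\sigma/2)]$, and give it the share $\mu\sigma$. Thus $\mu$ is the ratio of the share to the relative spread. Sums over classes become integrals, and Proposition 1 is unchanged for $\operatorname{Re}s>0$. In (17), $\Psi$ becomes
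$$\Psi_\sigma(s)=(1-\mu\sigma)\Psi^0(s)+\mu\sigma\int_{-1/2}^{1/2}\coth\frac{sR(1+\sigma x)}2\,dx.\tag{21}$$

**Theorem 2.** *Assume (H1), and that the initial mix satisfies (S). Suppose that $\omega_cR/2\pi$ is larger than $1$ and is not an integer. Put $\omega_n=2\pi n/R$ and*
$$\mu_n=n\,\frac{1-|P(i\omega_n)|^2}{|1+P(i\omega_n)|^2},\qquad\mu^*=\min\{\mu_n:\ 0<\omega_n<\omega_c\}.$$
*Fix $\mu>0$. For every sufficiently small $\sigma>0$:*

1. *If $\mu>\mu^*$, then $\chi_\infty$ has a zero with positive real part, and the equilibrium is unstable for large $F$.*
2. *If $\mu<\mu^*$, then $\chi_\infty$ has no such zero. For each $\delta>0$, no mode has $\operatorname{Re}s\ge\delta$ when $F$ is large.*

*Proof.* The equation $\chi_\infty=0$ is
$$(1+P)\Psi_\sigma=1-P.\tag{22}$$

We first study it near $i\omega_n$, where $0<\omega_n<\omega_c$. By (S), $\Psi^0$ is holomorphic there. Write $s=i\omega_n/(1-\sigma\xi)$. Then $\operatorname{Re}s>0$ if and only if $\operatorname{Im}\xi<0$, and
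$$sR(1+\sigma x)-2\pi in=sR\sigma(\xi+x).$$
Near $z=2\pi in$ we have $\coth(z/2)=2/(z-2\pi in)+O(1)$. So, uniformly for $s$ near $i\omega_n$, equation (22) takes the form
$$\Lambda(\xi)=\frac{sR}{2\mu}\Big(\frac{1-P(s)}{1+P(s)}-\Psi^0(s)\Big)+O(\sigma),\tag{23}$$
where
$$\Lambda(\xi)=\int_{-1/2}^{1/2}\frac{dx}{\xi+x}=\log\frac{\xi+1/2}{\xi-1/2}.$$
The function $\Lambda$ maps the lower half-plane conformally onto the strip $0<\operatorname{Im}\Lambda<\pi$. As $s\to i\omega_n$ and $\sigma\to0$, the right side of (23) tends to a number $Z_n$. Since $\Psi^0(i\omega_n)$ is imaginary, $\operatorname{Im}Z_n=\pi\mu_n/\mu$.

If $\mu>\mu_n$ for some $n$, then $\Lambda(\xi)=Z_n$ has a solution in the lower half-plane. By Rouché's theorem in the variable $\xi$, so does (23) for small $\sigma$. This gives the zero in statement 1.

Conversely, suppose that (22) has solutions $s_\sigma$ with positive real part along a sequence $\sigma\to0$. They satisfy $|P(s_\sigma)|<1$. By compactness and symmetry, we may assume $s_\sigma\to s_*$ with $\operatorname{Im}s_*\ge0$ and $|P(s_*)|\le1$.

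We cannot have $s_*=0$, because $\Psi_\sigma(s_\sigma)$ would tend to infinity by (21) and to $1$ by (22). By (S), $s_*$ is then not a pole of $\Psi^0$. If $s_*$ were not one of the points $i\omega_n$, the integral term of (21) would tend to $0$, and (22) would contradict Lemma 3 for the initial mix. Thus $s_*=i\omega_n$ with $0<\omega_n<\omega_c$. Now (23) forces $\operatorname{Im}Z_n\le\pi$, that is, $\mu\ge\mu_n\ge\mu^*$.

Finally, on each half-plane $\operatorname{Re}s\ge\delta$, Lemma 2 gives $\chi-\chi_\infty=O(1/\ell)$ uniformly, and $|\chi_\infty|\to\infty$ at infinity. The claims for large $F$ follow. $\square$

For RED without averaging,
$$\mu_n=n\,\frac{g^2-\omega_n^2}{g^2+\omega_n^2},\qquad\text{so}\qquad\mu^*\le\mu_1<1 .$$
In the regime of Theorem 2, a slow population whose share equals its relative spread is therefore already destabilizing.

## 5 Numerical examples

### 5.1 Equivalent latency of two classes

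For RTTs of 10 ms and 100 ms, Corollary 1 gives the following rounded values.

| bandwidth share of the slow class | 1% | 10% | 50% | 90% |
|---|---|---|---|---|
| harmonic mean $R_h$ (ms) | 10.9 | 19 | 55 | 91 |
| equivalent latency $R_{eq}$ (ms) | 25.0 | 25.4 | 30 | 60 |

In this example the harmonic mean is conservative when the slow class is large, and unsafe when it is small.

### 5.2 A counterexample with a window of 64 packets

Theorem 1 does not give the value of $F_0$, so we check directly that the phenomenon occurs at a realistic window size. Take the router of [12, section 5]. It has $W=64$, propagation delay 10 ms, and RED without averaging with thresholds 0.4 ms and 2 ms. Choose $p_{max}=0.35\%$, below the value $0.36\%$ that the rule of [12] allows. Then $\epsilon=2.1875\ \mathrm{s}^{-1}$. We parametrize the load by the equilibrium loss probability $k$.

**Proposition 2.** *For every sufficiently small $k>0$, this equilibrium is stable. At the same $k$, it becomes unstable when a class with propagation delay 166 ms is added with any sufficiently small share $\vartheta>0$.*

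*Proof.* Let $R_1$ and $R_2$ be the short and the long RTT. As $k\to0$,
$$R_1\to10.4\text{ ms},\qquad R_2/R_1\to16,\qquad gR_1\to0.728,\qquad\beta\to1/32,$$
and $\gamma\to\gamma_0$ uniformly on $\Pi$.

For the fast class alone, (14) with $y=1$ and $z=sR_1$ reduces to
$$1+gR_1\Big(\beta\,\frac{1-e^{-z}}z+e^{-z}\gamma(z)\Big)=0.\tag{24}$$
We have
$$e^{-z}\gamma_0(z)=\int_0^{33}\frac{33-t}{32}e^{-zt}dt-\int_0^1\frac{33-t}{32}e^{-zt}dt .$$
The first integral has nonnegative real part on $\Pi$, by positivity of the Fejér kernel. The second has modulus at most $65/64$. So in the limit, the real part of the left side of (24) is at least $1-0.728\cdot67/64>0.2$. This proves stability for small $k$.

Now add the slow class. Let $\omega=2\pi/R_2$, and let $\chi^0$ be the function (15) of the fast class alone. Provided $\chi^0(i\omega)\ne0$, the implicit function theorem applied to $(e^{sR_2}-1)\chi(s)$ gives a zero
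$$s=i\omega-\frac{\vartheta}{R_2\,\zeta}+O(\vartheta^2),\qquad\zeta=\frac{\chi^0(i\omega)}{P(i\omega)+\Gamma(2\pi i)} .$$
As $k\to0$, we have $\omega R_1\to\pi/8$ and $P(i\omega)\to ia$, where $a=\pi/(8\cdot0.728)\approx0.539$. The function $z\gamma_0(z)=1-(1-e^{-32z})/(32z)$ equals $1$ at $i\pi/8$ and at $2\pi i$. Therefore
$$\zeta\to\frac{ia+1/32}{ia+1}+\frac1{e^{i\pi/8}-1},\qquad\operatorname{Re}\zeta\to\frac{a^2+1/32}{a^2+1}-\frac12\approx-0.25 .$$
For small $k$ we thus have $\chi^0(i\omega)\neq0$ and $\operatorname{Re}\zeta<0$. So $\operatorname{Re}s>0$ for small $\vartheta>0$, and Proposition 1 concludes. $\square$

This instability is slow: its growth rate is about $0.33\,\vartheta$ per second.

## 6 Conclusion

With a delay line and large windows, a finite mix of latencies acts on the control loop as an all-pass filter. Its phase is given by a mean of cotangents, and comparing this phase with the phase margin of the controller gives the linear stability boundary.

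The formula also locates the error in the constant bit rate argument. Traffic that does not react would contribute the constant $1$ to $\Psi$, per unit of share. A slow class contributes $\coth(sR/2)$, which is close to $1$ away from the imaginary axis but has poles on it. Stability is decided on that axis.

## 7 Related Works

### 7.1 TCP modeling area

The mean field equations come from Baccelli, McDonald and Reynier [1, 10]. Several latency classes are allowed in [10], with rates equal to windows divided by RTTs. The model with a maximal window and a delay line, and the identities (5) and $kF_2=2(1-M)$, are taken from [12].

Differentiating the generator as in (8) is a known method for TCP-like processes; see Cloez [3] and Monmarché [11]. Lemma 1 is an integrated inequality of this kind, uniform in the loss rate and the maximal window.

### 7.2 Control theory applied to TCP

Hollot, Misra, Towsley and Gong [6] analyze RED and PI in a fluid model without ACK clocking. Low, Paganini, Wang and Doyle [9] give a sufficient stability condition for heterogeneous sources in a model of the same kind.

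The closest works are those of Jacobsson, Andrew, Tang, Johansson, Hjalmarsson and Low [7, 8, 14], continued by Briat et al. [2]. The integral equation (2) with several RTTs, its linearization, and the stability of a single link with fixed windows are due to them. Tang et al. [14] showed that ratios of RTTs matter for the stability of delay-based protocols, and identified new unstable modes. Our contribution is the explicit boundary (S) for loss-based control with an arbitrary finite mix, its proof for the full window distribution, and the threshold of Theorem 2.

The passage from $\Psi$ to $E$ is the classical correspondence between a lossless impedance [5] and its reflection coefficient. The damping produced by spread in section 4.4 is analogous to Landau damping in populations of oscillators [13].

## 8 Further Works

We have not proved nonlinear stability, nor determined the amplitude of the oscillation under (U), which may be small when the slow class is small. We have not compared the predictions with packet-level simulations. Jitter and cross traffic should damp the resonances, as spread does. An explicit value of $F_0$, and a version of Theorem 1 for classes with different maximal windows, would also be useful.
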